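\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Rl}{\underline{\mathcal R}}
\newcommand{\Ru}{\overline{\mathcal R}}
\newcommand{\Rh}{\widehat{\mathcal R}}

\begin{document}

\title{Myopic Sensing in Opportunistic Channel Access:\\ Weaker Optimality Conditions, with\\ Matching Converses for $N>2k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In each slot a user senses $k$ of $N$ independent, identically distributed two-state Markov channels and transmits on at most $m$ of those found good. Liu, Liu and Ahmad proved that myopic sensing is optimal for positively correlated channels when the discount factor is at most $\Rl/\Ru$, the ratio of the smallest to the largest marginal reward of a channel. We replace $\Ru$ by an explicit quantity $\Rh$, which can be smaller by a factor exponential in $k$, and we prove a converse. Throughout, sensing is perfect, the transition probabilities $p_{01}\ne p_{11}$ lie in $(0,1)$, and the initial beliefs lie between them. Let $\beta^*$ be the discount factor up to which myopic sensing is optimal for all finite horizons and all such beliefs. For $N>2k$ and either sign of correlation, $\beta^*$ equals $\Rl/\Rh$ up to factors depending only on $p_{01}$ and $p_{11}$. If moreover the channel is fixed, $k\to\infty$ and $m/k\to\alpha<\max\{p_{01},p_{11}\}$, we find the exact constant. For positively correlated channels we also prove optimality at every discount factor when $k\ge N-2$, and show that this does not extend to $k=N-3$. The sufficient conditions have infinite horizon counterparts.
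\end{abstract}

\begin{IEEEkeywords}
Opportunistic spectrum access, restless bandits, POMDP, myopic policy, critical discount factor
\end{IEEEkeywords}

\section{Introduction}

We study the following control problem. Each of $N$ independent Markov chains moves between a good state $1$ and a bad state $0$, with common transition probabilities $p_{ij}$. In every slot a user observes $k$ chains of its choice and earns the number of good ones among them, capped at $m\le k$. The user maximizes its expected discounted or average reward. This is the $(k,m)$ model of Liu, Liu and Ahmad \cite{LLA}, a partially observed instance of Whittle's restless bandit \cite{Whittle}.

In opportunistic spectrum access the chains are channels, and $k$ and $m$ are the sensing and transmission capacities of a radio. The myopic policy senses the $k$ channels most likely to be good. When $m<k$ the last of these may add little to the current reward, so it can pay to explore another channel instead. The question is when this happens.

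For $m=k$ and $p_{11}\ge p_{01}$ it never does \cite{ZKL,ALJZK,AL}. For $m<k$, counterexamples appear in \cite{WC,LLA}; each has an initial belief outside the interval between $p_{01}$ and $p_{11}$, which contains all beliefs from the second slot on. The known sufficient conditions are stated through the smallest and largest marginal rewards $\Rl$ and $\Ru$ of a sensed channel. Write $p=p_{11}$, $q=p_{01}$ and $\delta=|p-q|$. For $p>q$, discount factor $\beta$ and horizon $T$, it suffices that $\Rl/\Ru$ be at least one of
\begin{equation}\label{eq:prior}
\beta,\qquad \beta\,[1-(1-p)^{N-k-1}],\qquad \beta(1-q),\qquad \sum_{s=1}^{T-1}(\beta\delta)^s .
\end{equation}
These come from \cite{LLA}, \cite{LWC}, \cite{WCLA1} and \cite{WCax,WCLA2}, respectively, specialized to the present model. (Some of these papers take the extremes over all beliefs in $[0,1]$, which is more restrictive.) Negative correlation and the infinite horizon are also treated in \cite{LLA}. Extensions to multi-state channels appear in \cite{OT,WCY}, and \cite{NM} is a survey.

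The main contribution of this paper is to determine the order of the critical discount factor when $N>2k$. The governing ratio is $\Rl/\Rh$, where $\Rh\in[\Rl,\Ru]$ is the binomial probability defined in (\ref{eq:Rhat}). Table~\ref{tbl} gives the simplest form of the results. In each row the last two bounds agree up to factors independent of $N$, $k$ and $m$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{|c|c|c|c|}\hline
Model & Condition in \cite{LLA} & Optimal for all $N,T$ if & Can fail at $T=2$ if $N>2k$ and\\ \hline
$p>q$ & $\beta\le\dfrac{\Rl}{\Ru}$ & $\beta\le\dfrac{\Rl}{\gamma\Rh}$ & $\beta>\dfrac{\Rl}{q\delta(1-p)^2\Rh}$\\[1ex] \hline
$p<q$ & $\beta\le\dfrac{\Rl}{\Rl+\Ru}$ & $\beta\le\dfrac{\Rl}{\delta(\Rl+q\Rh)}$ & $\beta>\dfrac{\Rl}{q\delta\Rh}$\\[1ex] \hline
\end{tabular}
\medskip
\caption{Results for $p,q\in(0,1)$ and initial beliefs between $p$ and $q$. Here $\gamma=p\delta/(q+p\delta)<1$.}
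\label{tbl}
\end{table}

For example, let $p=0.9$, $q=0.1$, $m=1$ and $N>2k$. The condition of \cite{LLA} is $\beta\le 9^{1-k}$, whereas Theorem~\ref{thm:asym} shows that the true threshold is asymptotic to $102.5\cdot1.72^{1-k}$. Our full result for $p>q$ contains all four conditions in (\ref{eq:prior}). It gives optimality at every $\beta$ when $k=N-2$, where \cite{LLA,LWC} need $k\ge N-1$. It also gives optimality at any fixed $k$ and $\beta<1$ once $p$ is close enough to $1$, although $\Rl/\Ru\to0$ in that limit when $m<k$ and $q$ is fixed.

Like \cite{ALJZK,AL,LLA}, we compare actions that differ in one channel. In place of their sample path bounds we use the convexity of the value function \cite{SS}, a tool of the early work on this problem (see the account in \cite{ALJZK}). We derive a recursion for the kinks of the value function that keeps track of how many other channels are known to have been good.

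Section~\ref{sec:pre} gives the model and two lemmas. Sections~\ref{sec:pos} and~\ref{sec:neg} prove the finite horizon conditions, and Section~\ref{sec:inf} passes to the infinite horizon. Section~\ref{sec:sharp} proves the converses. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss what remains open and conclude.

\section{Problem Formulation and Preliminaries}\label{sec:pre}

\subsection{Problem formulation}

We assume $1\le m\le k<N$, $p,q\in(0,1)$ and $p\ne q$. The belief $\omega_i$ is the conditional probability that channel $i$ is good, and the initial states are independent. A sensed channel has next belief $p$ if it is found good and $q$ otherwise. An unsensed channel has next belief $\tau(\omega_i)$, where
\[
\tau(x)=q+(p-q)x .
\]
Let $I=\tau([0,1])$ be the closed interval with endpoints $p$ and $q$. As in Theorems 1 and 2 of \cite{LLA}, \emph{all initial beliefs lie in $I$}. For either sign of $p-q$, the least possible next belief of an unsensed channel is then
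\[
b:=\tau(q).
\]
The objectives are \textbf{(P1)} the discounted reward over $T$ slots, with $0<\beta\le1$; \textbf{(P2)} the infinite horizon discounted reward, with $\beta<1$; and \textbf{(P3)} the long-run average reward.

\subsection{Properties of the expected reward}

Write $x[j]$ for $j$ copies of $x$, and let $g(j)=\mathbf 1\{j<m\}$. For $a\in[0,1]^{k-1}$ let $S_a$ be a sum of independent Bernoulli variables with means $a_i$, and put
\[
r(a)=\E g(S_a),\qquad \rho(x)=r(x[k-1])=\Pp\{\Bin(k-1,x)<m\}.
\]
Sensing channels with beliefs $(a,x)$ earns $\E\min\{S_a,m\}+x\,r(a)$. Thus $r$ is the marginal reward. It is symmetric, and it is affine and nonincreasing in each entry. The constants of \cite{LLA} are $\Rl=\rho(\max\{p,q\})$ and $\Ru=\rho(\min\{p,q\})$. We define
\begin{equation}\label{eq:Rhat}
\Rh=\rho(\hat\omega),\qquad
\hat\omega=\begin{cases}p^2+(1-p)b,& p>q,\\ (1-q)q+qb,& p<q.\end{cases}
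\end{equation}
To interpret $\hat\omega$, sense a channel of the highest possible belief. Keep it if its belief stays highest, and otherwise replace it by a channel of belief $b$. The resulting channel is good with probability $\hat\omega$.

The next lemma reduces a family of inequalities to a single one. Its proof is the classical single-crossing argument for likelihood ratios \cite{Karlin}.

\begin{lemma}[Single crossing]\label{lem:cross}
Let $0<x<1$, and let $\ell:\{0,\dots,k-1\}\to[0,1]$ satisfy $\E\ell(\Bin(k-1,x))\le\rho(x)$. Then $\E\ell(S_a)\le r(a)$ for all $a\in[0,x]^{k-1}$.
\end{lemma}
\begin{proof}
Let $e_j$ be the elementary symmetric polynomials in the odds $a_i/(1-a_i)$. These odds are at most $o=x/(1-x)$, so $(j+1)e_{j+1}\le(k-1-j)\,o\,e_j$. The ratio $\nu(j)=\Pp\{S_a=j\}/\Pp\{\Bin(k-1,x)=j\}$ is proportional to $e_j/\big(\binom{k-1}{j}o^j\big)$, and is therefore nonincreasing. Since $g-\ell$ is nonnegative for $j<m$ and nonpositive for $j\ge m$,
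\[
\E(g-\ell)(S_a)\ge\nu(m-1)\,\E(g-\ell)(\Bin(k-1,x))\ge0.\qedhere
\]
\end{proof}

\subsection{Dynamic programming representation}

Let $V_t(\omega)$ be the optimal value with $t$ slots \emph{remaining}, so that $V_0=0$. A fixed rule mapping observation histories to actions has a value that is affine in each initial belief, and there are finitely many such rules. Hence the symmetric function $V_t$ is convex and piecewise affine in each belief. For a convex piecewise affine function $f$ of one variable, $f''$ denotes the measure that assigns to each kink the increase in slope there.

A \emph{configuration} consists of two tagged channels, beliefs in $I$ for the other $N-2$ channels, and a set $A$ of $k-1$ untagged channels. Suppose that $A$ and one tagged channel are sensed. Let $S$ be the number of good channels in $A$, and let $\xi\in I^{N-2}$ be the next beliefs of the untagged channels. Abbreviate $r=r(\omega_A)$. For a given $t$ and $e\in\{p,q\}$ define
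\[
\phi_e(z)=\beta\,\E V_t(\tau(z),e,\xi)\quad(0\le z\le1),\qquad X_e=\int z\,\phi_e''(dz).
\]
The measures $\phi_e''$ live on $(0,1)$, and symmetry gives $\phi_p(0)=\phi_q(1)$. Let the tagged channels have beliefs $x$ and $y$. With $t+1$ slots remaining, sensing $A$ and the first tagged channel and then acting optimally earns
\begin{equation}\label{eq:Q}
Q(x,y)=\E\min\{S,m\}+xr+x\phi_p(y)+(1-x)\phi_q(y).
\end{equation}

\subsection{The myopic sensing policy}

The myopic policy can be run from a list \cite{ZKL,AL,LLA}. Sort the channels by decreasing initial belief, and always sense the first $k$. If $p>q$, move the good ones to the front and the bad ones to the back. If $p<q$, do the opposite, and also reverse the order of the unsensed channels. By symmetry, tie-breaking does not affect the value.

Call the myopic policy \emph{$t$-optimal} if it is optimal for every horizon up to $t$ and every initial belief in $I^N$. Define
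\[
\beta^*=\sup\{\beta_0\in[0,1]:\text{the myopic policy is $T$-optimal for all $T$ and all }\beta\le\beta_0\}.
\]

\begin{lemma}[Exchange]\label{lem:ex}
In every configuration, for $0<y<x<1$,
\begin{align}
Q(x,y)-Q(y,x)=(x-y)r&-\int\min\{(x-y)z,\;y(x-z)\}^+\,\phi_p''(dz)\nonumber\\
&+\int\min\{(1-x)(z-y),\;(x-y)(1-z)\}^+\,\phi_q''(dz).\label{eq:ex}
\end{align}
If the myopic policy is $t$-optimal, then moreover:
\begin{enumerate}
\item[(a)] $\phi_p''$ and $\phi_q''$ are supported on the beliefs of the untagged channels outside $A$;
\item[(b)] if $X_p\le r$ in every configuration, the myopic policy is $(t+1)$-optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
Subtracting the constant $\phi_p(0)=\phi_q(1)$ from both functions does not change $Q(x,y)-Q(y,x)$. After this, for some constants $C,C'$,
\[
\phi_p(v)=Cv+\int(v-z)^+\phi_p''(dz),\qquad \phi_q(v)=C'(1-v)+\int(z-v)^+\phi_q''(dz).
\]
Substitute in (\ref{eq:Q}). The terms in $C$ and $C'$ cancel. The remaining integrands are $x(y-z)^+-y(x-z)^+$ and $(1-x)(z-y)^+-(1-y)(z-x)^+$, which gives (\ref{eq:ex}).

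While the order of the initial beliefs is fixed, the list implementation is one fixed rule, so its value is affine in each belief. Hence the kinks of $V_t(\cdot,e,\xi)$ in the interior of $I$ lie at entries of $(e,\xi)$. The interior entries are the images under $\tau$ of the untagged beliefs outside $A$. This proves (a).

By (\ref{eq:ex}), $Q(x,y)-Q(y,x)\ge(x-y)(r-X_p)$. Any action can be turned into a myopic one by repeatedly replacing a sensed channel with one of larger belief. This proves (b).
\end{proof}

We will often vary one belief $z\in I$ while the others form a vector $w\in I^{N-1}$, sorted in descending order. The \emph{configuration of $w$} takes $A=\{1,\dots,k-1\}$ and tags channel $k$ and the varying channel. If the myopic policy is $(t+1)$-optimal and $c=w_k$, then
\begin{equation}\label{eq:split}
V_{t+1}(z,w)=\begin{cases}Q(c,z),&z\le c,\\ Q(z,c),&z\ge c.\end{cases}
\end{equation}
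The second expression is affine in $z$.

\section{Finite Horizon, $p_{11}>p_{01}$}\label{sec:pos}

\subsection{Optimality of myopic sensing}

Define two decreasing sequences by
\[
u_0=\sigma_0=p,\qquad u_{s+1}=\tau(u_s),\qquad \sigma_{s+1}=p\sigma_s+b(1-\sigma_s).
\]
Let $\rho_s=\rho(\sigma_s)$, so that $\rho_0=\Rl$, $\rho_1=\Rh$ and $\rho_s\le\Ru$. For $s\ge1$ put $\gamma_s=1-q/u_s=\delta u_{s-1}/u_s$. Then $\gamma_s\le\gamma_1=\gamma$, the constant in Table~\ref{tbl}. Let
\begin{equation}\label{eq:kappa}
\kappa_s=p\,\delta^s\prod_{i=1}^{s-1}(1-u_i)=\gamma_1\cdots\gamma_s\,u_s\prod_{i=1}^{s-1}(1-u_i).
\end{equation}
Since $\sum_{s\ge1}u_s\prod_{i=1}^{s-1}(1-u_i)\le1$, we have $\sum_s\kappa_s\le\gamma$. Finally, for $0\le L<k$ let $Y_{L,c}$ be the sum of independent $\Bin(L,p)$ and $\Bin(k-1-L,c)$ variables.

\begin{theorem}[Optimality of Myopic Sensing]\label{thm:pos}
Let $0<q<p<1$. The myopic policy is optimal for \textbf{(P1)} from every belief in $[q,p]^N$ under any one of the following conditions.
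\begin{enumerate}
\item[(C1)] $\sum_{s=1}^{T-1}\beta^s\kappa_s\rho_s\le\Rl$.
\item[(C2)] $\beta\gamma\,[1-(1-p)^{N-k-1}]\,\mathcal R_N\le\Rl$, where $\mathcal R_N=r(p[k-1-j],b[j])$ and $j=\min\{(N-k-2)^+,k-1\}$.
\item[(C3)] There is a nonincreasing $h:\{0,\dots,k\}\to[0,1/\beta]$ such that
\begin{align}
(1-q/c)\,\E\big[c\,g(Y_{L,c})+(1-c)\beta h(Y_{L,c})\big]&\le h(L)\quad(L<k,\ b\le c\le u_1),\label{eq:h1}\\
\gamma\beta\,\E h(\Bin(k,p))&\le h(k),\label{eq:h2}\\
\beta\,\E h(1+\Bin(k-1,p))&\le\Rl.\label{eq:h3}
\end{align}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For $0<q<p<1$, condition (C1) holds for every $T$ if $\beta\gamma\Rh\le\Rl$.
\end{corollary}

\begin{remark}\label{rem:prior}
We have $\kappa_s<\delta^s$, $\gamma<1-q$ and $\mathcal R_N\le\Ru$. So the first, third and fourth conditions in (\ref{eq:prior}) each imply (C1), and the second implies (C2). The bracketed factor in (C2) is the one found in \cite{LWC}.
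\end{remark}

The proof needs one more lemma. For $s\ge1$, let $\mathcal W_s$ be the set of $w\in I^{N-1}$ with all entries in $\{q\}\cup[b,u_s]\cup\{p\}$ and at most $k$ entries equal to $p$. Let $L(w)$ be the number of entries equal to $p$. The sets $\mathcal W_s$ decrease with $s$. In every configuration $(e,\xi)\in\mathcal W_1$, with $L(p,\xi)=S+1$ and $L(q,\xi)=S$. For $q\le l<p$ define
\[
D_t(w;l)=\int_{(l,p)}(z-l)\,V_t''(dz,w),\qquad D_t(w)=D_t(w;q).
\]
The change of variable $z\mapsto\tau(z)$ gives
\begin{equation}\label{eq:cv}
\int(z-l)^+\phi_e''(dz)=\beta\,\E D_t\big((e,\xi);\tau(l)\big),\qquad X_e=\beta\,\E D_t(e,\xi).
\end{equation}

\begin{lemma}[Recursion]\label{lem:rec}
Let $p>q$ and let the myopic policy be $(t+1)$-optimal. Take a sorted $w\in\mathcal W_s$ with its configuration, and let $c=w_k$ and $q\le l<p$. Then $(p,\xi),(q,\xi)\in\mathcal W_{s+1}$. If $c\le l$, then $D_{t+1}(w;l)=0$. Otherwise
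\begin{equation}\label{eq:recl}
D_{t+1}(w;l)\le\begin{cases}
(c-l)r+(1-c)\int(\min\{z,c\}-l)^+\phi_q''(dz),&c<p,\\[1mm]
\int(z-l)^+\big(p\phi_p''+(1-p)\phi_q''\big)(dz),&c=p.
\end{cases}
\end{equation}
Moreover,
\begin{equation}\label{eq:rec}
D_{t+1}(w)\le\begin{cases}
(1-q/c)\,[cr+(1-c)X_q],&q<c<p,\\
\gamma_s\,[pX_p+(1-p)X_q],&c=p.
\end{cases}
\end{equation}
\end{lemma}

The lemma is proved in the Appendix. Two facts about the configuration of $w$ accompany it. If $q<c<p$, then $b\le c\le u_s$, $L(w)<k$, and $S$ stochastically dominates $Y_{L(w),c}$, which dominates $Y_{L(w),b}$. If $c=p$, then $L(w)=k$ and $S\sim\Bin(k-1,p)$.

For a function $f$ on $\{0,\dots,k-1\}$ write $Kf(L)=\E f(Y_{L,b})$. The operator $K$ preserves nonincreasing functions. If $L\sim\Bin(k-1,\sigma_s)$, then $Y_{L,b}\sim\Bin(k-1,\sigma_{s+1})$. Consequently
\begin{equation}\label{eq:K}
\E K^jg(\Bin(k-1,\sigma_s))=\rho_{s+j}.
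\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Under each condition we prove, by induction on $t\le T$, that the myopic policy is $t$-optimal and that $D_t$ obeys a bound stated below. Both are trivial at $t=0$. For $t<T$, we first use the bound on $D_t$ to get $X_p\le r$ in every configuration. Lemma~\ref{lem:ex}(b) then gives $(t+1)$-optimality, and Lemma~\ref{lem:rec} gives the bound on $D_{t+1}$. The cases in which that lemma gives $D_{t+1}=0$ need no argument.

\emph{Under (C1).} Define nonincreasing functions by $h_{s,0}=0$ and
\[
h_{s,t+1}=\gamma_sK\big[u_sg+(1-u_s)\beta h_{s+1,t}\big].
\]
The bound is $D_t(w)\le h_{s,t}(\min\{L(w),k-1\})$ for all $s\ge1$ and $w\in\mathcal W_s$.

By (\ref{eq:kappa}), $\beta h_{1,t}=\sum_{s=1}^t\beta^s\kappa_sK^sg$, which takes values in $[0,1]$. By (\ref{eq:K}) and (C1), its mean under $\Bin(k-1,p)$ is at most $\Rl$. So (\ref{eq:cv}) and Lemma~\ref{lem:cross} give, in every configuration,
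\[
X:=\max\{X_p,X_q\}\le\beta\,\E h_{1,t}(S)\le r .
\]
Now let $w\in\mathcal W_s$ with $c>q$, and put $L=\min\{L(w),k-1\}$. Because $X\le r$, both lines of (\ref{eq:rec}) are at most $\gamma_s[u_sr+(1-u_s)X]$. Since $S$ dominates $Y_{L,b}$ and $(e,\xi)\in\mathcal W_{s+1}$, we have $r\le Kg(L)$ and $X\le\beta Kh_{s+1,t}(L)$. Hence $D_{t+1}(w)\le h_{s,t+1}(L)$.

\emph{Under (C2).} Let $d_i=\gamma[1-(1-p)^i]\mathcal R_N$. The bound is $D_t(w;l)\le d_i$ whenever $0\le i\le N-k-1$ and $w\in\mathcal W_1$ has at most $i$ entries in $(l,p)$.

In any configuration $(p,\xi)$ has $N-k-1$ entries in $(q,p)$, so $X_p\le\beta d_{N-k-1}\le\Rl\le r$. For the step, suppose first that $l<c<p$. Then $c$ is one of the counted entries. Thus at most $i-1$ beliefs in $A$ differ from $p$, and these are at least $b$, so $r\le\mathcal R_N$. Likewise $(q,\xi)$ has at most $i-1$ entries in $(\tau(l),p)$. Using $c-l\le c-q\le\gamma c$, (\ref{eq:recl}) and (\ref{eq:cv}),
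\[
D_{t+1}(w;l)\le\gamma c\,\mathcal R_N+(1-c)d_{i-1}=\gamma\mathcal R_N\big[1-(1-c)(1-p)^{i-1}\big]\le d_i.
\]
If $c=p$, then $(e,\xi)$ has at most $i$ entries in $(\tau(l),p)$, and the same two equations give $D_{t+1}(w;l)\le\beta d_i\le d_i$.

\emph{Under (C3).} The bound is $D_t(w)\le h(L(w))$ on $\mathcal W_1$. It gives $X_p\le\beta\E h(S+1)$ and $X_q\le\beta\E h(S)$. By (\ref{eq:h3}) and Lemma~\ref{lem:cross}, $X_p\le r$. The first line of (\ref{eq:rec}) is at most $h(L(w))$ by (\ref{eq:h1}), since $S$ dominates $Y_{L(w),c}$. The second line is at most $h(k)$ by (\ref{eq:h2}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Lemma~\ref{lem:cross} with $x=\sigma_s$, $\ell=(\rho_s/\rho_{s+1})Kg$ and $a=\sigma_{s+1}[k-1]$. By (\ref{eq:K}) this yields
\begin{equation}\label{eq:logc}
\rho_{s+2}/\rho_{s+1}\le\rho_{s+1}/\rho_s\qquad(s\ge0).
\end{equation}
Hence $\rho_s\le(\rho_1/\rho_0)^s\rho_0$. If $\beta\gamma\rho_1\le\rho_0$, then (\ref{eq:kappa}) gives $\beta^s\kappa_s\rho_s\le\rho_0u_s\prod_{i=1}^{s-1}(1-u_i)$. These terms sum to at most $\rho_0$.
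\end{proof}

\subsection{Special cases}

The following conclusions hold for every horizon and every initial belief in $[q,p]^N$.

\textbf{Case 1: $m=k$.} Here $\rho\equiv1$, so Corollary~\ref{cor} applies at every $\beta\le1$. This is the result of \cite{AL}.

\textbf{Case 2: $k\ge N-2$.} Here $\mathcal R_N=\Rl$, so (C2) always holds. \emph{The myopic policy is optimal for every $m$ and every $\beta\le1$.} Remark~\ref{rem:N3} shows that this fails for $k=N-3$.

\textbf{Case 3: $\beta\le(1+\delta)^{-(k-m)}$.} For $m<k$, the binomial probability $\rho(x)$ is a constant multiple of $\int_0^{1-x}v^{k-m-1}(1-v)^{m-1}dv$. So $\rho(x)/(1-x)^{k-m}$ is nondecreasing. Since $1-\hat\omega=(1-p)(1+\delta(1-q))$, we get $\Rh/\Rl\le(1+\delta)^{k-m}$, and Corollary~\ref{cor} applies. In particular \emph{$\beta\le2^{m-k}$ suffices for all $0<q<p<1$}. For $m<k$ the infimum of $\Rl/\Ru$ over these channels is $0$.

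\textbf{Case 4: $p$ close to $1$.} \emph{For $\beta<1$, the myopic policy is optimal for all $N$ and all $q\in(0,p)$ if}
\[
1-p\le\tfrac12\Big(\frac{1-\beta}{k}\Big)^{k-m+1}.
\]
To see this, put $\eta=k(1-p)/(1-\beta)\le1$ and $h(L)=\eta^{(L-m+1)^+}$. Let $Y=Y_{L,c}$ if $L<k$, and $Y\sim\Bin(k,p)$ if $L=k$. Then $Y\ge L-F$ with $F\sim\Bin(L,1-p)$, so
\begin{align*}
\E g(Y)&\le\Pp\{F\ge L-m+1\}\le(k(1-p))^{(L-m+1)^+}\le h(L),\\
\beta\,\E h(Y)&\le\beta h(L)\,\E\eta^{-F}\le\beta e^{1-\beta}h(L)\le h(L).
\end{align*}
This proves (\ref{eq:h1}) and (\ref{eq:h2}). For $B\sim\Bin(k-1,p)$ we have $h(1+B)\le\mathbf 1\{B\le m-2\}+\eta h(B)$. The last display with $L=k-1$ then gives
\[
\beta\,\E h(1+B)\le\Pp\{B\le m-2\}+\eta^{k-m+1}.
\]
The hypothesis implies $\eta^{k-m+1}\le\frac12(1-p)^{k-m}$ and $p^{m-1}\ge\frac12$. So the last term is at most $\Pp\{B=m-1\}$, which proves (\ref{eq:h3}).

\subsection{A numerical example}

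The counterexample in \cite{LLA} has $k=2$, $m=1$, $p=0.9$, $q=0.1$ and $\beta=0.8$. It violates both hypotheses of Theorem~1 there: $\beta>1/9$, and two initial beliefs exceed $p$. We show that the second violation is essential.

Take $\beta=1$ and $(h(0),h(1),h(2))=(0.4,0.1,0.1)$. The left sides of (\ref{eq:h1}) for $L=0$ and $L=1$ are
\begin{align*}
\frac{(c-0.1)(1-c)}{c}\,(0.4+0.7c)&\le0.4(1-\sqrt{0.1})^2+0.7(0.45)^2<0.4,\\
(1-0.1/c)(0.13-0.03c)&\le0.133-2\sqrt{0.00039}<0.1 .
\end{align*}
The left side of (\ref{eq:h2}) is $\frac{36}{41}\cdot0.103<0.1$, and (\ref{eq:h3}) holds with equality. The same $h$ serves for smaller $\beta$. So with beliefs in $[0.1,0.9]$, myopic sensing is optimal for all $N$, all $T$ and all $\beta\le1$.

\section{Finite Horizon, $p_{11}<p_{01}$}\label{sec:neg}

\subsection{Optimality of myopic sensing}

\begin{theorem}[Optimality of Myopic Sensing]\label{thm:neg}
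Let $0<p<q<1$. The myopic policy is optimal for \textbf{(P1)} from every belief in $[p,q]^N$ if
\begin{equation}
q\,\Rh\sum_{s=1}^{T-1}(\beta\delta)^s\le\Rl.\tag{C4}
\end{equation}
This holds for every $T$ if $\beta\delta(\Rl+q\Rh)\le\Rl$.
\end{theorem}

Let $M_t$ be the supremum, over all configurations and $e\in\{p,q\}$, of the total mass of $\phi_e''$ when $\phi_e$ is built from $V_t$. Thus $M_0=0$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:neg}
If $p<q$ and the myopic policy is $(t+1)$-optimal, then $M_{t+1}\le\beta\delta(\Rh+M_t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Suppose that the myopic policy is $t$-optimal for some $t<T$. By Lemma~\ref{lem:neg}, $M_t\le\Rh\sum_{s=1}^t(\beta\delta)^s$. By Lemma~\ref{lem:ex}(a), $\phi_p''$ is supported in $[p,q]$. Hence $X_p\le qM_t\le\Rl\le r$, and Lemma~\ref{lem:ex}(b) completes the induction. Summing the geometric series gives the last assertion.
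\end{proof}

\subsection{Special cases}

\textbf{Case 1: $\beta\le\Rl/(\Rl+\Ru)$.} This condition of \cite{LLA} implies (C4), because $\delta<1$ and $q\Rh<\Ru$.

\textbf{Case 2: $T=2$.} Here (C4) reads $\beta q\delta\Rh\le\Rl$. For $N>2k$ it is also necessary, by Lemma~\ref{lem:two} below.

\section{Infinite Horizon}\label{sec:inf}

\begin{theorem}\label{thm:inf}
Let the initial belief lie in $I^N$, and suppose that the hypotheses of Theorem~\ref{thm:pos} or Theorem~\ref{thm:neg} hold for every $T$. If $\beta<1$, the myopic policy is optimal for \textbf{(P2)}. If $\beta=1$, it is optimal for \textbf{(P3)}, and for \textbf{(P2)} at every discount factor.
\end{theorem}
\begin{proof}
For each $T$, the expected $T$-slot reward of the myopic policy is at least that of any other policy. For $\beta<1$, let $T\to\infty$. For $\beta=1$, divide by $T$ and take lower or upper limits. Each of (C1)--(C4) remains true when $\beta$ decreases.
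\end{proof}

For $p>q$, the infinite horizon condition of \cite{LLA} is $\delta/(1-\delta)<\Rl/\Ru$. By Remark~\ref{rem:prior} it implies (C1) at $\beta=1$ for every $T$.

\begin{remark}
For $p<q$, Theorem~4 in the arXiv version of \cite{LLA} asserts optimality when $\min\{\delta,1/(2(1-\delta))\}\le\Rl/\Ru$. It rests on a lemma whose proof is omitted. Theorem~\ref{thm:inf} does not contain that statement, and the statement is false for \textbf{(P2)}. A finite horizon failure with four channels was already given in \cite{ALJZK}.

Take $k=m=1$, where the condition always holds. Let $N=4$, $\beta=0.9$ and $\omega=(0.95,0.9,0.9,0.9)$, and first set $(p,q)=(0,1)$. Run the list $(1,2,3,4)$. If channels $1,2$ start in states $(0,1)$, it misses only slot~1. If they start in $(1,0)$, it misses slot~2 when channel~4 starts good, misses slot~4 when channels $3$ and $4$ both start good, and misses no other slot. By symmetry, the list $(2,1,3,4)$ is better by $0.05\,(0.9\beta+0.81\beta^3-1)>0$. Both values are continuous in $(p,q)$, so the gap persists for nearby $0<p<q<1$.
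\end{remark}

\section{Sharpness of the Conditions}\label{sec:sharp}

\subsection{The critical discount factor up to a constant}

\begin{theorem}\label{thm:two}
Let $N>2k$ and $1\le m\le k$. Then
\begin{align*}
\min\Big\{1,\frac{\Rl}{\gamma\Rh}\Big\}&\le\beta^*\le\frac{\Rl}{q\delta(1-p)^2\Rh}&&\text{if }0<q<p<1,\\
\min\Big\{1,\frac{\Rl}{\delta(\Rl+q\Rh)}\Big\}&\le\beta^*\le\frac{\Rl}{q\delta\Rh}&&\text{if }0<p<q<1.
\end{align*}
In particular, $\beta^*\Rh/\Rl$ lies between two positive constants depending only on $p$ and $q$.
\end{theorem}

The upper bounds come from two-slot problems. The following lemma is proved in the Appendix.

\begin{lemma}[Two slots]\label{lem:two}
The myopic policy is not $2$-optimal in either of the following cases.
\begin{enumerate}
\item[(a)] $p>q$, $k\ge2$, and $\beta(c-q)G(c)>\Rl$ for some $c\in[b,u_1)$. Here, with $B\sim\Bin(k-1,p)$,
\[
G(c)=\E\big[r(p[B+1],c[k-2-B]);\ 2k-N\le B\le k-2\big].
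\]
\item[(b)] $p<q$, $N>2k$ and $\beta q\delta\Rh>\Rl$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The lower bounds are Corollary~\ref{cor} and Theorem~\ref{thm:neg}, and both are at least $\Rl/(2\Rh)$. The second upper bound is Lemma~\ref{lem:two}(b). The first is trivial for $k=1$, so let $k\ge2$. Requiring one channel of belief $p$ to be bad shows that
\[
r(p[B+1],b[k-2-B])\ge(1-p)Kg(B).
\]
Since $Kg$ is nonincreasing, conditioning on $B\le k-2$ does not decrease its mean $\Rh$. Hence $G(b)\ge(1-p)(1-p^{k-1})\Rh\ge(1-p)^2\Rh$. Apply Lemma~\ref{lem:two}(a) with $c=b$, noting that $b-q=q\delta$.
\end{proof}

\begin{remark}\label{rem:N3}
Let $N=k+3$, $m=1$, $q=1/4$, $p=1-1/k$ and $c=1/2$. For large $k$ we have $c\in[b,u_1)$. The term $B=k-3$ alone gives
\[
(c-q)G(c)/\Rl\ge\tfrac18\tbinom{k-1}{2}p^{k-3}(1-p)\longrightarrow\infty .
\]
So with three unsensed channels $\beta^*$ can be arbitrarily small. With two, it equals $1$ whenever $p>q$.
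\end{remark}

\subsection{The exact constant for large $k$}

\begin{theorem}\label{thm:asym}
Fix distinct $p,q\in(0,1)$. Let $k\to\infty$ with $N>2k$ and $m/k\to\alpha$.
\begin{enumerate}
\item[(a)] If $p>q$ and $\alpha>p$, then $\beta^*=1$ for all large $k$.
\item[(b)] If $p>q$ and $\alpha<p$, then
\[
\beta^*\sim\frac{1-b+b\zeta}{(c^*-q)(1-p+p\zeta)}\cdot\frac{\Rl}{\Rh},\qquad
\zeta=\min\Big\{1,\frac{\alpha(1-\hat\omega)}{\hat\omega(1-\alpha)}\Big\},
\]
where $c^*$ is the point of $[b,\tau(p)]$ nearest to $(\alpha-p^2)/(1-p)$.
\item[(c)] If $p<q$ and $\alpha<q$, then $\beta^*\sim\Rl/(q\delta\Rh)$.
\end{enumerate}
\end{theorem}

We use the standard binomial large deviation estimate \cite{DZ}. For fixed $x\in(0,1)$ and $m/k\to\alpha<1$,
\begin{equation}\label{eq:ld}
-\frac1k\log\rho(x)\to J(x):=\begin{cases}\alpha\log\frac{\alpha}{x}+(1-\alpha)\log\frac{1-\alpha}{1-x},&x>\alpha,\\0,&x\le\alpha.\end{cases}
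\end{equation}
The function $J$ is convex and nondecreasing, and it is strictly increasing for $x\ge\alpha$. In particular, the gain $\Ru/\Rh$ is exponential in $k$ whenever $\alpha<\hat\omega$.

For $p>q$ put $\lambda(k)=0$ and
\[
\lambda(L)=\max_{b\le c\le u_1}(c-q)\,r(p[L],c[k-1-L])\qquad(L<k).
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:asym}
In the setting of Theorem~\ref{thm:asym}(b), let $\chi=(1-p+p\zeta)/(1-b+b\zeta)$ and $B\sim\Bin(k-1,p)$. Both $\E\lambda(B+1)$ and $\sup_{b\le c<u_1}(c-q)G(c)$ are asymptotic to $(c^*-q)\chi\Rh$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
In (a), $\Rl\to1>\gamma$, so Corollary~\ref{cor} applies at $\beta=1$. In (c), $\Rl/\Rh\to0$ by (\ref{eq:ld}), so the two bounds of Theorem~\ref{thm:two} are asymptotically equal.

For (b), let $\beta_0=\rho_0/((c^*-q)\chi\rho_1)$, which tends to $0$ by (\ref{eq:ld}). Lemmas~\ref{lem:two} and~\ref{lem:asym} give $\beta^*\le(1+o(1))\beta_0$. Conversely, fix $\epsilon\in(0,1)$ and let $\beta\le(1-\epsilon)\beta_0$. Take $k$ large enough that $\beta_0\le1/2$. We verify (C3) with
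\[
f=\sum_{j\ge0}\beta^jK^{j+1}g,\qquad h(L)=\lambda(L)+\beta Kf(\min\{L,k-1\}).
\]
The function $h$ is nonincreasing. Since $\lambda\le Kg$ on $\{0,\dots,k-1\}$, we have $h(L)\le f(\min\{L,k-1\})\le2\le1/\beta$. So the left side of (\ref{eq:h1}) is at most $\lambda(L)+\beta Kf(L)=h(L)$, and that of (\ref{eq:h2}) is at most $\beta Kf(k-1)=h(k)$. By (\ref{eq:K}) and (\ref{eq:logc}), the left side of (\ref{eq:h3}) is at most
\begin{equation}\label{eq:rem}
\beta\,\E\lambda(B+1)+\sum_{j\ge2}\beta^j\rho_j\le(1-\epsilon+o(1))\rho_0+\beta\rho_1\sum_{i\ge1}(\beta\rho_2/\rho_1)^i .
\end{equation}
Now $\sigma_1-\sigma_2=(p-b)(\sigma_0-\sigma_1)$ and $J(\sigma_0)>J(\sigma_1)$. By convexity,
\[
J(\sigma_1)-J(\sigma_2)\le(p-b)\,[J(\sigma_0)-J(\sigma_1)]<J(\sigma_0)-J(\sigma_1).
\]
Thus $\rho_0\rho_2/\rho_1^2\to0$. As $\beta\rho_1=O(\rho_0)$, it follows that $\beta\rho_2/\rho_1\to0$, and the last term of (\ref{eq:rem}) is $o(\rho_0)$. Hence for large $k$, (\ref{eq:h3}) holds for all $\beta\le(1-\epsilon)\beta_0$.
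\end{proof}

\section{Discussion}\label{sec:disc}

A condition on $\Rl/\Ru$ weighs the smallest present cost of exploring against the largest future benefit. The first occurs when the other sensed channels all have high beliefs, and the second when they all have low beliefs. The system is unlikely to pass quickly from one state to the other, and the sequence $\rho_s$ accounts for this. Theorem~\ref{thm:two} shows that, for a fixed channel and $N>2k$, the first step already determines the order of $\beta^*$.

The converses have limits. They use two slots and a chosen initial belief, so they constrain conditions that are uniform in the horizon and the belief. They do not show a loss of average reward. The ratio of the bounds in Theorem~\ref{thm:two} is not uniform in $p$ and $q$. We have not determined the exact asymptotics for $\alpha=p>q$, or for $p<q\le\alpha$, nor the order of $\beta^*$ for general $N\le2k$.

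\section{Conclusion}\label{sec:conc}

We studied the $(k,m)$ sensing model with distinct $p_{01},p_{11}\in(0,1)$ and initial beliefs between them. We weakened the known finite horizon conditions for myopic optimality under both signs of correlation, and the infinite horizon condition under positive correlation. For $N>2k$, the new conditions locate the critical discount factor up to channel-dependent constants. For a fixed channel they are asymptotically exact when, in addition, $k\to\infty$ and $m/k$ tends to a limit below $\max\{p_{01},p_{11}\}$.

\appendix

\subsection{Proof of Lemma~\ref{lem:rec}}

At most $k$ entries of $w$ equal $p$, so $w_{k+1},\dots,w_{N-1}$ lie in $[q,u_s]$. Their images under $\tau$ lie in $[b,u_{s+1}]$. The other $k$ entries of $(e,\xi)$ equal $p$ or $q$. Hence $(e,\xi)\in\mathcal W_{s+1}$. By Lemma~\ref{lem:ex}(a), both measures $\phi_e''$ are supported in $[q,u_s]$.

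\textbf{Case 1: $c\le l$.} By (\ref{eq:split}), $V_{t+1}(\cdot,w)$ is affine on $[l,p]$. So $D_{t+1}(w;l)=0$.

\textbf{Case 2: $l<c<p$.} The integral defining $D_{t+1}(w;l)$ is the amount by which $V_{t+1}(l,w)$ exceeds the extension to $l$ of the last affine piece on $I$. By (\ref{eq:split}) it equals $Q(c,l)-Q(l,c)$. Apply (\ref{eq:ex}) with $(x,y)=(c,l)$ and drop the term in $\phi_p''$, which is nonpositive. The remaining integrand is at most $(1-c)(\min\{z,c\}-l)^+$. This gives the first line of (\ref{eq:recl}). The first line of (\ref{eq:rec}) follows from $(\min\{z,c\}-q)^+\le(1-q/c)z$.

\textbf{Case 3: $c=p$.} On all of $I$ we have $V_{t+1}(z,w)=Q(p,z)$, which is a constant plus $p\phi_p(z)+(1-p)\phi_q(z)$. This gives the second line of (\ref{eq:recl}). The second line of (\ref{eq:rec}) follows because $z-q\le\gamma_sz$ for $z\le u_s$. \qed

\subsection{Proof of Lemma~\ref{lem:neg}}

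For sorted $w\in I^{N-1}$, let $H(w)$ be the mass of $V_{t+1}''(\cdot,w)$ on $(p,q)$. This is the last slope on $I$ minus the first. We claim that
\begin{equation}\label{eq:H}
H(w)\le r(w_1,\dots,w_{k-1})\,\mathbf 1\{w_k>p\}+M_t .
\end{equation}
Use (\ref{eq:split}) with $c=w_k$. If $c=p$, the function is affine and $H(w)=0$. If $c=q$, it is a constant plus $q\phi_p+(1-q)\phi_q$, so $H(w)\le M_t$. If $p<c<q$, the first slope is $c\phi_p'(p+)+(1-c)\phi_q'(p+)$. Since $\phi_p(0)=\phi_q(1)$, the last slope is
\[
r+\phi_p(c)-\phi_q(c)=r+c\,\frac{\phi_p(c)-\phi_p(0)}{c}+(1-c)\,\frac{\phi_q(1)-\phi_q(c)}{1-c}.
\]
Each difference quotient is within $M_t$ of every slope of the same function. This proves (\ref{eq:H}).

Now take any configuration, and let $w$ be the sorted version of $(e,\xi)$. At least $k-1-S$ of its entries equal the maximal belief $q$, and every entry other than $p$ is at least $b$. So the first term of (\ref{eq:H}) is at most $r(q[k-1-S],b[S])$. Since $r$ is affine in each entry and $\omega_i\le q$,
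\[
\E\,r(q[k-1-S],b[S])=r\big(((1-\omega_i)q+\omega_ib)_{i\in A}\big)\le\rho(\hat\omega)=\Rh .
\]
When $\phi_e$ is built from $V_{t+1}$, the mass of $\phi_e''$ is $\beta\delta\,\E H(w)$. It is therefore at most $\beta\delta(\Rh+M_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Let $x=\max\{p,q\}$, take $v\in I$ with $v<x$, and put $c=\tau(v)$. Start from the belief $(x[k],v[N-k])$. Tag one channel of belief $x$ and one of belief $v$. Let $A$ consist of the other channels of belief $x$, and take $t=1$. The myopic policy earns $Q(x,v)$. By Lemma~\ref{lem:ex}(a), both measures $\phi_e''$ are concentrated at $v$, so (\ref{eq:ex}) becomes
\[
Q(x,v)-Q(v,x)=(x-v)(\Rl-X_p).
\]
It remains to choose $v$ with $X_p>\Rl$. For sorted $w$, the function $V_1(\cdot,w)$ has a single kink, located at $w_k$ and of size $r(w_1,\dots,w_{k-1})$.

In case (a), $c$ ranges over $[b,u_1)$. The vector $(p,\xi)$ has $S+1$ entries $p$, then $N-k-1$ entries $c$, and the rest equal to $q$. Its $k$th largest entry is $c$ when $2k-N\le S\le k-2$, and is an endpoint of $I$ otherwise. By (\ref{eq:cv}), $X_p=\beta(c-q)G(c)$.

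In case (b), $(p,\xi)$ has $k-1-S$ entries $q$, then $N-k-1\ge k$ entries $c$, and the rest equal to $p$. Its $k$th largest entry is always $c$. Hence
\[
X_p=\beta\delta v\,\E\,r(q[k-1-S],c[S])=\beta\delta v\,\rho\big((1-q)q+qc\big).
\]
This tends to $\beta q\delta\Rh$ as $v\uparrow q$. \qed

\subsection{Proof of Lemma~\ref{lem:asym}}

Since $N>2k$, the restriction $B\ge2k-N$ in the definition of $G$ is void. Clearly $\sup_c(c-q)G(c)\le\E\lambda(B+1)$. It therefore suffices to bound the expectation from above and the supremum from below.

\emph{Step 1: $G(b)\sim\chi\Rh$.} Let $(Z_i,U_i)$, $1\le i\le k-1$, be independent pairs of Bernoulli variables. Here $Z_i$ has mean $p$, and $U_i$ has conditional mean $p$ if $Z_i=1$ and $b$ if $Z_i=0$. Each $U_i$ has mean $\hat\omega$, so the event $\mathcal E=\{\sum_iU_i<m\}$ has probability $\Rh$.

Choose an index uniformly among those with $Z_i=0$, and change the mean of its $U_i$ from $b$ to $p$. The likelihood ratio of this change is
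\[
\Lambda=F\,\frac pb+(1-F)\,\frac{1-p}{1-b},
\]
where $F$ is the average of $U_i$ over the indices with $Z_i=0$. Set $\Lambda=0$ if there are none. Then $G(b)=\E[\Lambda;\mathcal E]$.

Given $\mathcal E$, the average of all the $U_i$ tends in probability to $\alpha'=\min\{\alpha,\hat\omega\}$. For $\alpha>\hat\omega$ this is the law of large numbers. For $\alpha\le\hat\omega$, the average is at most $\alpha+o(1)$ on $\mathcal E$, and by (\ref{eq:ld}) an average below $\alpha-\epsilon$ is exponentially less likely than $\mathcal E$.

Given all the $U_i$, the $Z_i$ are independent. They vanish with probability $(1-p)b/\hat\omega$ when $U_i=1$, and with probability $(1-p)(1-b)/(1-\hat\omega)$ when $U_i=0$. By the law of large numbers, conditionally on $\mathcal E$,
\[
F\to\frac{\alpha'b/\hat\omega}{\alpha'b/\hat\omega+(1-\alpha')(1-b)/(1-\hat\omega)}=\frac{b\zeta}{1-b+b\zeta}
\]
in probability. So the bounded variable $\Lambda$ tends to $\chi$, and $G(b)/\Rh\to\chi$.

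\emph{Step 2: upper bound.} If $c^*=u_1$, monotonicity of $r$ gives $\E\lambda(B+1)\le(c^*-q)G(b)$. Otherwise fix $0<\epsilon<u_1-c^*$ and split the maximum defining $\lambda$ at $c^*+\epsilon$. This gives
\[
\E\lambda(B+1)\le(c^*+\epsilon-q)\,G(b)+G(c^*+\epsilon).
\]
Lowering one entry from $p$ to $c$ shows that $G(c)\le\rho(p^2+(1-p)c)$. At $c=c^*+\epsilon$ the argument of $\rho$ exceeds both $\alpha$ and $\hat\omega$. So $G(c^*+\epsilon)=o(\Rh)$ by (\ref{eq:ld}). Apply Step 1 and let $\epsilon\downarrow0$.

\emph{Step 3: lower bound.} If $c^*=b$, take $c=b$ and apply Step 1. If $c^*>b$, then $\alpha>\hat\omega$, so $\chi=1$ and $\Rh\to1$. For fixed $c\in[b,c^*)$ we have $p^2+(1-p)c<\alpha$, so $G(c)\to1$ by the law of large numbers. Let $c\uparrow c^*$. \qed

\end{document}
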